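# Optimal rate exponents and a doubly exponential lower bound for prediction-correction-based ADMM with an invertible second block

Claude

*Autonomous unpublished manuscript*

**Abstract**

The prediction-correction-based ADMM (PCB-ADMM) of Chang, Liu, Zhao and Li solves separable convex programs whose middle blocks are quadratic. Its convergence was proved without a rate, and for the unit correction step it was proved under the condition that the second constraint operator is invertible. We determine the rate exponents under this condition. If a saddle point exists, then for every fixed penalty and every fixed correction step in $(0,1]$, the step length is $o(k^{-1})$ and the multiplier error is $o(k^{-1/2})$.

Neither exponent can be raised, and no positive exponent holds for the distance to the solution set, even for the least squares $\vartheta_+$ problems on which the method was tested. For each compact range of penalties and each large $d$, we construct an unweighted graph with $O(d)$ vertices on which these three quantities have the exact orders $k^{-1-\gamma}$, $k^{-1/2-\gamma}$ and $k^{-\gamma}$, where $\gamma=1/(2^{d+1}-2)$. This holds from every starting point in a large ball around the origin. From the same starting points, reaching a fixed relative accuracy in the dual matrix takes a number of iterations that is doubly exponential in the number of vertices, even if the correction may use any convex combination of all earlier points.

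**Key words.** alternating direction method of multipliers, prediction-correction, convergence rate, lower bound, quadratic semidefinite programming, vector coloring.

## 1 Introduction.

Duals of quadratic semidefinite programs (SDP) with nonnegative constraints, and many decomposition models in imaging, have the separable form

$$\min\Big\{\sum_{i=1}^n\theta_i(x_i)\ :\ \sum_{i=1}^n\mathcal A_ix_i=c,\ \ x_i\in\mathcal X_i\Big\},\qquad n\ge3. \tag{1}$$

All spaces are finite dimensional, and each $\theta_i$, extended by $+\infty$ outside $\mathcal X_i$, is closed, proper and convex. With $u=(x_1,\dots,x_n)$, $\theta(u)=\sum_i\theta_i(x_i)$ and $\rho(u)=\sum_i\mathcal A_ix_i-c$, the Lagrangian and the augmented Lagrangian with penalty $\sigma>0$ are

$$L(u,\lambda)=\theta(u)-\langle\lambda,\rho(u)\rangle,\qquad \mathcal L_\sigma(u,\lambda)=L(u,\lambda)+\tfrac\sigma2\|\rho(u)\|^2 .$$

The direct extension of ADMM to (1) may diverge [2]. When the middle blocks are quadratic, a backward sweep restores convergence [3, 4]. Chang, Liu, Zhao and Li [1] combined this sweep with a convex combination of weight $\alpha$. They proved that the resulting PCB-ADMM converges for $\alpha\in(0,1)$, and also for $\alpha=1$ if $\mathcal A_2$ is invertible. We work in the setting of the latter theorem.

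**Assumption 1**

(1). For $2\le i\le n-1$, $\mathcal X_i$ is a Euclidean space and $\theta_i(x_i)=\frac12\langle x_i,\psi_ix_i\rangle+\langle b_i,x_i\rangle$ with $\psi_i\succeq0$.

(2). Every $\mathcal A_i$ is injective, and $\mathcal A_2$ is invertible.

(3). $L$ has a saddle point.

For two-block ADMM, the step length is $O(k^{-1/2})$ [5], and this exponent is sharp in Hilbert space [6]. Averaging does not give an $O(k^{-1})$ bound on the KKT residual either [8]. Davis and Yin [7] obtained faster rates for two blocks when one function is smooth or strongly convex. Their $o(k^{-1})$ bound on the step length restricts the step size.

For SDP, linear convergence is known under an error bound [10] or under strict complementarity at the limit [11], and Kang and Yang [12, 13] study regions of slow convergence. Sturm [14] showed that error bound exponents can be exponentially small. Tanigawa [17] found matrix completion problems, with suitably chosen real weights, whose singularity degree grows linearly in their size. At singularity degree $d$, alternating projections converge at the rate $O(k^{-1/(2^{d+1}-2)})$ [15]. Ochiai, Sekiguchi and Waki [16] proved this tight for $d=2$, for starting points near a particular curve. These results do not say how PCB-ADMM behaves on unweighted graph data from an ordinary starting point.

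In this paper we show how far the conclusions of [1] can be strengthened. Let Assumption 1 hold, and fix $\sigma>0$ and $\alpha\in(0,1]$. The middle column below is proved for all problems (1). The last column is proved for an explicit graph with $O(d)$ vertices, in the problem class of [1, Table 1]. It requires $d$ to be large in terms of $\sigma$, and it holds for all starting points in a ball around the origin whose radius is proportional to the number of vertices.

| quantity | every problem | our graph, $\gamma=1/(2^{d+1}-2)$ |
|---|---|---|
| step length | $o(k^{-1})$ | $\Theta(k^{-1-\gamma})$ |
| multiplier error | $o(k^{-1/2})$ | $\Theta(k^{-1/2-\gamma})$ |
| distance to the solution set | $o(1)$ | $\Theta(k^{-\gamma})$ |

From the same starting points, the dual matrix keeps a constant relative error for $(20/19)^{2^{d+1}}$ iterations, whatever convex combinations are used as corrections.

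Several ingredients are borrowed. The two-block form of the sweep comes from [3, 4], and the monotonicity of the step length from [5]. The use of the Lagrangian as a descent function is familiar from nonconvex ADMM [9]. Our graphs realize the repeated squaring in Sturm's example [14] by vector 3-colorings [18]. That nearly optimal points can slow a method down is also the theme of [13].

Section 2 recalls PCB-ADMM. Section 3 proves the upper bounds. Section 4 constructs the graphs and proves the lower bounds, and Section 5 concludes.

## 2 Prediction-Correction-based ADMM

### 2.1 Notations

Put $x=(x_2,\dots,x_n)$, $v=(x,\lambda)$ and $\mathcal Bx=\sum_{i\ge2}\mathcal A_ix_i$. Let $f=\theta_1$ and $h(x)=\sum_{i\ge2}\theta_i(x_i)$, both extended by $+\infty$. For $2\le i\le n-1$, let $\mathcal P_i=\sigma\mathcal A_i(\psi_i+\sigma\mathcal A_i^*\mathcal A_i)^{-1}\mathcal A_i^*$. Define self-adjoint operators $\mathcal T,\mathcal K,\mathcal H$ by

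$$\|x\|_{\mathcal T}^2=\sigma\sum_{i=2}^{n-1}\Big\|\sum_{l>i}\mathcal A_lx_l\Big\|_{\mathcal P_i}^2,\qquad \mathcal K=\sigma\mathcal B^*\mathcal B+\mathcal T,\qquad \|v\|_{\mathcal H}^2=\|x\|_{\mathcal K}^2+\tfrac1\sigma\|\lambda\|^2. \tag{2}$$

The operator $\mathcal H$ is the one in [1, (30)], and it is positive definite [1, Lemma 3]. We write $\theta^*$ for the optimal value and $\mathcal V^*$ for the set of $v$-parts of saddle points. Set

$$\mu=\big(\|\psi_2\|\,\|\mathcal A_2^{-1}\|^2\big)^{-1},\qquad \chi=1+\frac1{\sigma\mu},$$

where $\mu$ is any positive number if $\psi_2=0$.

### 2.2 The algorithm

**Algorithm 1** (PCB-ADMM [1].)

*Step 0.* Choose $\sigma>0$, $\alpha\in(0,1]$ and $v^0$.

*Step 1. (Prediction)* Starting from $x^k$, minimize $\mathcal L_\sigma(\cdot,\lambda^k)$ over single blocks in the order $1,2,\dots,n,n-1,\dots,2$. Call the result $\tilde u^k=(\tilde x_1^k,\tilde x^k)$. Put $\hat\lambda^k=\lambda^k-\sigma\rho(\tilde u^k)$ and $\hat v^k=(\tilde x^k,\hat\lambda^k)$.

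*Step 2. (Correction)* Set $x_1^{k+1}=\tilde x_1^k$ and $v^{k+1}=(1-\alpha)v^k+\alpha\hat v^k$, and repeat.

We write $\Delta_k=\tilde x^k-x^k$ and $\delta_k=\hat\lambda^k-\lambda^k$.

**Lemma 1** *The prediction satisfies*

$$\mathcal A_1^*(\hat\lambda^k+\sigma\mathcal B\Delta_k)\in\partial f(\tilde x_1^k),\qquad \mathcal B^*\hat\lambda^k-\mathcal T\Delta_k\in\partial h(\tilde x^k),\qquad \delta_k=-\sigma\rho(\tilde u^k). \tag{3}$$

*Moreover, whenever $\mathcal B^*\lambda-\mathcal T\Delta\in\partial h(x)$ and $\mathcal B^*\lambda'-\mathcal T\Delta'\in\partial h(x')$,*

$$h(x)\ge h(x')+\langle\mathcal B^*\lambda'-\mathcal T\Delta',x-x'\rangle+\tfrac\mu2\|\lambda-\lambda'\|^2. \tag{4}$$

**Proof.** The first and last relations in (3) are immediate. Let $\hat x_i$ be the value of a middle block after the forward sweep. Subtracting the two optimality conditions for this block gives $\mathcal A_i(\hat x_i-\tilde x_i^k)=\mathcal P_i\sum_{l>i}\mathcal A_l(\Delta_k)_l$. The last minimization over a block $j\ge2$ therefore gives

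$$\partial\theta_j(\tilde x_j^k)\ni\mathcal A_j^*\Big[\hat\lambda^k-\sigma\sum_{i=2}^{j-1}\mathcal A_i(\hat x_i-\tilde x_i^k)\Big]=\mathcal A_j^*\hat\lambda^k-(\mathcal T\Delta_k)_j .$$

The $x_2$-row of $\mathcal T$ is zero, so the hypotheses of (4) imply $\mathcal A_2^*(\lambda-\lambda')=\psi_2(x_2-x_2')$. Hence $\|x_2-x_2'\|_{\psi_2}^2\ge\mu\|\lambda-\lambda'\|^2$. Now expand $\theta_2$ exactly and use convexity of the other blocks. □

Let $(u^*,\lambda^*)$ be a saddle point. Applying (4) to two saddle points, together with the subgradient inequality for $f$, shows that $\lambda^*$ is unique. We define

$$r_k=\|\hat v^k-v^k\|_{\mathcal H},\quad g_k=L(\tilde u^k,\lambda^*)-\theta^*,\quad \mathcal E_k=g_k+r_k^2,\quad D_k=\operatorname{dist}_{\mathcal H}(v^k,\mathcal V^*).$$

The step length is $\alpha r_k$. The same two inequalities give

$$g_k\ge\tfrac\mu2\|\hat\lambda^k-\lambda^*\|^2. \tag{5}$$

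**Remark 1** The inequalities of Section 3 use only (3), (4), the correction formula and $\mathcal T\succeq0$. These relations are preserved by an invertible linear change of the variable $x$.

## 3 Convergence rate analysis

The first lemma is a form of [1, Lemma 4]. We shall need it for comparison points that are feasible but not optimal.

**Lemma 2** *Let $u=(x_1,x)$ be feasible for (1), and put $w=(x,\lambda^*)$ and $q_k=\|\Delta_k\|_{\mathcal T}^2+\frac1\sigma\|\delta_k+\sigma\mathcal B\Delta_k\|^2$. Then*

$$\|\hat v^k-w\|_{\mathcal H}^2\le\|v^k-w\|_{\mathcal H}^2-q_k-2g_k+2(\theta(u)-\theta^*), \tag{6}$$

$$\|v^{k+1}-w\|_{\mathcal H}^2\le\|v^k-w\|_{\mathcal H}^2-\alpha(q_k+2g_k)+2\alpha(\theta(u)-\theta^*). \tag{7}$$

**Proof.** For any $u$, feasible or not, we have $\mathcal A_1(\tilde x_1^k-x_1)=\rho(\tilde u^k)-\rho(u)-\mathcal B(\tilde x^k-x)$. So (3) yields

$$L(\tilde u^k,\hat\lambda^k)-L(u,\hat\lambda^k)\le\sigma\langle\mathcal B\Delta_k,\rho(\tilde u^k)-\rho(u)\rangle-\langle\Delta_k,\tilde x^k-x\rangle_{\mathcal K}. \tag{8}$$

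Also,

$$L(\tilde u^k,\hat\lambda^k)-\theta^*=g_k+\tfrac1\sigma\langle\hat\lambda^k-\lambda^*,\delta_k\rangle. \tag{9}$$

For $\rho(u)=0$ these two relations give

$$g_k-(\theta(u)-\theta^*)\le-\langle\mathcal B\Delta_k,\delta_k\rangle-\langle\hat v^k-v^k,\hat v^k-w\rangle_{\mathcal H}.$$

Twice the last inner product equals $r_k^2+\|\hat v^k-w\|_{\mathcal H}^2-\|v^k-w\|_{\mathcal H}^2$, and $r_k^2+2\langle\mathcal B\Delta_k,\delta_k\rangle=q_k$. This proves (6). Convexity of the squared norm gives (7). □

In particular, $D_k$ is nonincreasing and $r_k\le2D_k$.

**Lemma 3** *The sequence $r_k$ is nonincreasing. With $\beta_j=\|\hat\lambda^{j+1}-\hat\lambda^j\|^2/\alpha$,*

$$\sum_{j\ge k}\big(\beta_j+\alpha\|\delta_j\|^2\big)\le\sigma\chi r_k^2. \tag{10}$$

**Proof.** Let $[\,\cdot\,]$ denote the value at index $j+1$ minus the value at index $j$. Monotonicity of $\partial f$, and (4) used in both directions, give

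$$\mu\|[\hat\lambda]\|^2\le-\langle\mathcal B[\Delta],[\delta]\rangle-\langle[\hat v]-[v],[\hat v]\rangle_{\mathcal H}.$$

As in Lemma 2, it follows that $\|[\hat v]\|_{\mathcal H}^2\le\|[v]\|_{\mathcal H}^2-2\mu\|[\hat\lambda]\|^2=\alpha^2r_j^2-2\mu\alpha\beta_j$. Next,

$$\hat v^{j+1}-v^{j+1}=\alpha\cdot\tfrac1\alpha[\hat v]+(1-\alpha)(\hat v^j-v^j).$$

Apply convexity of the squared norm to this identity and to its $\lambda$-component. We get

$$r_{j+1}^2\le r_j^2-2\mu\beta_j,\qquad \|\delta_{j+1}\|^2\le\beta_j+(1-\alpha)\|\delta_j\|^2 .$$

Hence $\sum_{j\ge k}\beta_j\le r_k^2/(2\mu)$ and $\alpha\sum_{j\ge k}\|\delta_j\|^2\le\sigma r_k^2+r_k^2/(2\mu)$. □

**Lemma 4** *For $l\ge k$, we have $\mathcal E_l+\alpha\sum_{j=k}^{l-1}r_j^2\le8\chi\,\mathcal E_k$.*

**Proof.** Use (8) at index $j+1$ with $u=\tilde u^j$. Since $[\tilde x]=\Delta_{j+1}-(1-\alpha)\Delta_j$,

$$[L(\tilde u,\hat\lambda)]\le-\langle\mathcal B\Delta_{j+1},[\delta]\rangle-\langle\Delta_{j+1},\Delta_{j+1}-(1-\alpha)\Delta_j\rangle_{\mathcal K}+\tfrac1\sigma\langle[\hat\lambda],\delta_j\rangle .$$

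Put $\zeta_j=(\beta_j+\alpha\|\delta_j\|^2)/\sigma$ and note that $[\delta]=[\hat\lambda]-\alpha\delta_j$. By Young's inequality, the three terms on the right are at most

$$\tfrac\alpha2\|\Delta_{j+1}\|_{\mathcal K}^2+\zeta_j,\qquad -\tfrac{1+\alpha}2\|\Delta_{j+1}\|_{\mathcal K}^2+\tfrac{1-\alpha}2\|\Delta_j\|_{\mathcal K}^2,\qquad \tfrac12\zeta_j .$$

Thus $\Psi_j=L(\tilde u^j,\hat\lambda^j)-\theta^*+\frac12\|\Delta_j\|_{\mathcal K}^2$ satisfies

$$\Psi_{j+1}\le\Psi_j-\tfrac\alpha2\|\Delta_j\|_{\mathcal K}^2+\tfrac32\zeta_j\le\Psi_j-\tfrac\alpha2r_j^2+2\zeta_j .$$

By (10), $\Psi_l+\frac\alpha2\sum_{j=k}^{l-1}r_j^2\le\Psi_k+2\chi r_k^2$.

By (5), the last term of (9) has absolute value at most $g_k/2+r_k^2/(\sigma\mu)$. Hence $\Psi_k\le\frac32g_k+\chi r_k^2$ and $\Psi_l\ge\frac12\mathcal E_l-\chi r_l^2$. Since $r_l\le r_k$, the claim follows. □

**Theorem 1** *Under Assumption 1, for all $\sigma>0$, $\alpha\in(0,1]$, $k\ge0$ and $m\ge1$,*

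$$\mathcal E_{k+m}\le\frac{112\chi^2D_k^2}{\alpha m},\qquad r_{k+2m}\le\frac{30\chi^{3/2}D_k}{\alpha m}. \tag{11}$$

*The sequence $v^k$ converges to a point $v^\infty\in\mathcal V^*$. The quantities $r_k$, $\|\rho(\tilde u^k)\|$ and $|\theta(\tilde u^k)-\theta^*|$ are $o(k^{-1})$, and $\|\lambda^k-\lambda^*\|=o(k^{-1/2})$.*

**Proof.** We have $r_j^2\le2q_j+3\|\delta_j\|^2/\sigma$. So (7) and (10) give

$$\alpha\sum_{j\ge k}\mathcal E_j\le2D_k^2+3\chi r_k^2\le14\chi D_k^2 .$$

By Lemma 4, $\mathcal E_{k+m}\le8\chi\mathcal E_j$ for $k\le j<k+m$, which proves the first bound. Lemmas 3 and 4 give $\alpha m\,r_{k+2m}^2\le8\chi\mathcal E_{k+m}$, which proves the second.

By (7), $v^k$ is bounded. Since $r_k\to0$ and $\mathcal A_1$ is injective, $\tilde x_1^k$ is bounded too. Passing to the limit in (3) shows that every cluster point of $v^k$ lies in $\mathcal V^*$, and then (7) gives convergence. In particular $D_k\to0$. Taking $m$ comparable to $k$ in (11) gives $r_k=o(k^{-1})$ and $g_k=o(k^{-1})$. The other claims follow from (5) and $\theta(\tilde u^k)-\theta^*=g_k+\langle\lambda^*,\rho(\tilde u^k)\rangle$. □

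## 4 Lower bounds

### 4.1 Convex quadratic SDP

Let $G$ be a graph with $\nu$ vertices and edge set $E$, and let $J$ be the all-ones matrix. Matrices are symmetric and carry the Frobenius norm. The problem tested in [1, Table 1] is the least squares version of $\vartheta_+(G)$:

$$\min\big\{\tfrac12\|X\|^2-\langle J,X\rangle:\ \operatorname{tr}X=1,\ X_{ij}=0\ (ij\in E),\ X\succeq0,\ X\ge0\big\}. \tag{12}$$

Write its equations as $\mathcal A(X)=b$, with $b=(1,0,\dots,0)$. As in [1], PCB-ADMM is applied, in the order $S\to X\to y\to Z\to y\to X$, to the dual

$$\min\big\{\tfrac12\|X\|^2-b^Ty:\ -X+\mathcal A^*y+Z+S=-J,\ Z\succeq0,\ S\ge0\big\}. \tag{13}$$

Assumption 1 holds with $\mu=1$. A saddle point exists because $I/\nu$ is feasible for (12) and positive definite. The $X$-component of (3) reads $\tilde X^k=-\hat\lambda^k$.

Let $\Omega$ consist of the diagonal positions and the non-edges of $G$. A subscript $\Omega$ or $E$ means that all other entries are set to zero. Then (2) becomes

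$$\|(X,y,Z)\|_{\mathcal T}^2=\tfrac{\sigma^2}{1+\sigma}\|\mathcal A^*y+Z\|^2+\sigma\|Z_E\|^2+\tfrac\sigma\nu(\operatorname{tr}Z)^2 .$$

Replace $y$ by the variables $t=-b^Ty$ and $U=(\mathcal A^*y+Z)_E$, so that $\mathcal A^*y+Z=(Z_\Omega-tI)+U$. The objective, the constraint and $\mathcal T$ now split into two independent parts. The *main part* is

$$\min\big\{\tfrac12\|X\|^2+t:\ -X+Z_\Omega-tI+S=-J_\Omega,\ Z\succeq0,\ S\ge0\big\}, \tag{14}$$

where $X$, $S$ and the multiplier are supported on $\Omega$. The *edge part* is

$$\min\big\{\tfrac12\|X_E\|^2:\ -X_E+U+S_E=-J_E,\ S_E\ge0\big\}. \tag{15}$$

Each part satisfies (3) and (4) with $\mu=1$, so by Remark 1 the inequalities of Section 3 apply to each. The quantities $r_k^2$, $g_k$ and $D_k^2$ are sums over the two parts.

A bar marks a quantity of the main part, whose state is $\bar v=(X,t,Z,\lambda)$. The entries of $Z_E$ enter $\|\bar v\|_{\mathcal H}^2$ only through the term $\sigma\|Z_E\|^2$.

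From now on $\kappa\ge1$ is fixed and $\sigma\in[1/\kappa,\kappa]$. The letter $C$ denotes constants that depend only on $\kappa$. For instance,

$$\|\bar v\|_{\mathcal H}\le C\big(\|X\|+\sqrt\nu\,|t|+\|Z\|+\|\lambda\|\big). \tag{16}$$

### 4.2 The graphs

Let $N\ge d\ge1$, and put $p=2^d$ and $\gamma=1/(2p-2)$. Let $e_0,\dots,e_4,e_*$ be an orthonormal basis of $\mathbb R^6$, with numerical indices read modulo 5. The twenty vectors $e_l-e_{l'}$, with $l\ne l'$ modulo 5, are called *roots*. The map

$$\Pi z=-z+\langle z,e_{d+1}-e_{d+2}\rangle(e_{d+1}-e_{d+2})$$

is orthogonal and permutes the roots. The graph $\Gamma$ has the following vertices and edges.

(i) A clique $Q$ on four vertices, with no other neighbors.

(ii) The roots, two of them being adjacent when their inner product is $-1$. We name two of them $a_0=e_0-e_1$ and $a_0'=\Pi a_0$.

(iii) New vertices $a_l$ and $a_l'$ for $1\le l\le d$. The vertex $a_l$ is joined to $a_{l-1}$ and to the root $e_{l+1}-e_{l-1}$. The vertex $a_l'$ is joined to $a_{l-1}'$ and to the root $\Pi(e_{l+1}-e_{l-1})$.

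(iv) A set $W$ of $N$ new vertices, and two adjacent new vertices $o_1,o_2$, both joined to all of $W\cup\{a_d\}$. Likewise $W',o_1',o_2'$ for $a_d'$.

Let $G_{d,N}$ be the complement of $\Gamma$. It has $\nu=2N+2d+28$ vertices, and $\Omega$ consists of the diagonal and the edges of $\Gamma$.

We label each root by itself, and set $\ell(a_l)=e_l-e_{l+1}$ and $\ell(a_l')=\Pi\ell(a_l)$. The vertices of $W$ get the label $\ell(a_d)$, and those of $W'$ get $\ell(a_d')$. Adjacent labelled vertices have labels with inner product $-1$. Also $\langle\ell(a_d),\ell(a_d')\rangle=-1$.

A family of vectors $(z_i)$, indexed by the vertices, is an *$\varepsilon$-configuration* if

- its Gram matrix on $Q$ differs entrywise by at most $\varepsilon$ from $3I-\frac34J$, and
- outside $Q$, we have $\|z_i\|^2\le2+\varepsilon$ for all $i$, and $\langle z_i,z_j\rangle\le-1+\varepsilon$ for all edges $ij$ of $\Gamma$.

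The ambient Euclidean space may be enlarged freely. A $0$-configuration exists: take the labels, a regular simplex on $Q$, the vectors $-\frac12\ell(a_d)\pm\sqrt{3/2}\,e_*$ at $o_1,o_2$, and their images under $\Pi$ at $o_1',o_2'$.

**Lemma 5** *Let $z$ be an $\varepsilon$-configuration with $0\le\varepsilon\le1$. There is a $0$-configuration $z^\circ$ with $\|z_i-z_i^\circ\|\le C\varepsilon^{1/p}$ for all $i$, which on the labelled vertices is the image of $\ell$ under a linear isometry. Moreover, $\|z_i-z_{a_d}\|\le6\sqrt\varepsilon$ for $i\in W$, and likewise for $W'$.*

**Proof.** We use three elementary facts.

(a) Suppose three vectors have squared norms at most $2+\epsilon$ and pairwise inner products at most $-1+\epsilon$. Expanding the squared norm of their sum shows that the sum has norm at most $3\sqrt\epsilon$. It also shows that the Gram entries are within $9\epsilon$ of $2$ and $-1$, respectively.

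(b) Suppose at most four vectors have Gram matrix $M$, and let $M^\circ\succeq0$. By the polar decomposition, moving each vector by at most $\|M^{1/2}-(M^\circ)^{1/2}\|$ produces the Gram matrix $M^\circ$. This distance is at most $C\|M-M^\circ\|^{1/2}$ [19, Theorem X.1.1]. If $M^\circ\succeq I$, it is at most $\|M-M^\circ\|$, since $Y=M^{1/2}-(M^\circ)^{1/2}$ solves $M^{1/2}Y+Y(M^\circ)^{1/2}=M-M^\circ$.

(c) If $\|z\|=\|z'\|=\sqrt2$, a plane rotation takes $z$ to $z'$ and moves every vector of norm $\sqrt2$ by at most $\|z-z'\|$.

*The roots.* Write $z_{ll'}$ for the vector at $e_l-e_{l'}$. By (a), $\|z_{ll'}+z_{l'l''}+z_{l''l}\|\le3\sqrt\varepsilon$ for distinct $l,l',l''$. Adding the two orientations of each triple gives ten linear relations for the ten vectors $z_{ll'}+z_{l'l}$, with errors at most $6\sqrt\varepsilon$. Index each triple by its complementary pair. The coefficient matrix is then the adjacency matrix of the Petersen graph, whose eigenvalues $3,1,-2$ are nonzero.

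Hence $\|z_{ll'}+z_{l'l}\|\le C\sqrt\varepsilon$. Consequently $\|z_{ll'}-(z_{l0}-z_{l'0})\|\le C\sqrt\varepsilon$, where $z_{00}=0$. Each $\|z_{ll'}\|^2$ is within $9\varepsilon$ of $2$, so the Gram matrix of $z_{10},\dots,z_{40}$ is within $C\sqrt\varepsilon$ of $I+J$. By (b), there is a linear isometry $\iota$ on the span of the roots with $\|z_i-\iota\ell(i)\|\le C\sqrt\varepsilon$ for every root $i$. Put $z_i^\circ=\iota\ell(i)$ for all labelled vertices.

*The paths.* Let $\tau_l$ be the maximum of $\sqrt\varepsilon$, the errors at the roots, and $\|z_{a_l}-z_{a_l}^\circ\|$. Then $\tau_l\le\sqrt3+\sqrt2<4$. The labels of $a_l$, $a_{l+1}$ and the root $e_{l+2}-e_l$ sum to zero.

For $l=0$ these three vertices form a triangle, so (a) gives $\tau_1\le C\sqrt\varepsilon$. For $l\ge1$, two of the three pairs are edges, and the remaining pair has inner product at most $-1+4\tau_l$. So (a) gives

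$$\tau_{l+1}\le6\sqrt{\tau_l}+2\tau_l\le10\sqrt{\tau_l}.$$

Thus $\tau_l\le100(\tau_1/100)^{2^{1-l}}\le C\varepsilon^{1/p}$ for $1\le l\le d$. The primed path is treated in the same way.

*The other vertices.* For $i\in W$, apply (a) to the triangles $o_1o_2i$ and $o_1o_2a_d$. This gives $\|z_i-z_{a_d}\|\le6\sqrt\varepsilon$. By (a) and (b), the vectors at $o_1,o_2,a_d$ are within $C\sqrt\varepsilon$ of a triple with Gram entries exactly $2$ and $-1$. Rotate this triple by (c) so that its last vector becomes $z_{a_d}^\circ$. This defines $z_{o_1}^\circ$ and $z_{o_2}^\circ$. Do the same for the primed vertices, and use (b) on $Q$. □

Let $X^*$ equal $1/4$ on $Q\times Q$ and $0$ elsewhere. For $Z\succeq0$ and $S\ge0$, the Lagrangian of (14) at $\lambda=-X^*$ equals

$$\tfrac72+\tfrac12\|X-X^*\|^2+\langle X^*,Z\rangle+\langle X^*,S\rangle, \tag{17}$$

and the last three terms are nonnegative. If $Z$ is the Gram matrix of a $0$-configuration, then $X=X^*$ and $t=3$ give a feasible point of value $7/2$. Conversely, by (17), a feasible point of value $7/2$ has $X=X^*$, $t=3$ and $S=0$ on $Q\times Q$. Therefore

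$$\bar{\mathcal V}^*=\{(X^*,3,Z,-X^*):\ Z\text{ is the Gram matrix of a }0\text{-configuration}\}.$$

Let $\xi$ be the state whose $Z$-entries are $1$ on $(W\times W')\cup(W'\times W)$ and whose other entries are all $0$. Define

$$|\bar v|=\frac{\|\bar v\|_{\mathcal H}}{\sqrt{2\sigma}\,N},\qquad \eta(\bar v)=1+\frac1{N^2}\sum_{i\in W,\,j\in W'}Z_{ij},\qquad \eta_k=\eta(\bar v^k).$$

Then $|\xi|=1$. By Lemma 5 with $\varepsilon=0$, the function $\eta$ vanishes on $\bar{\mathcal V}^*$. For each $v^\circ\in\bar{\mathcal V}^*$, the vector $\eta(\bar v)\xi$ is the orthogonal projection of $\bar v-v^\circ$ onto $\mathbb R\xi$. In particular, $\eta$ is 1-Lipschitz for $|\cdot|$.

The next lemma shows that one can leave any solution in roughly the direction $\xi$ at almost no cost. Put $\omega(s)=2s+s^2$.

**Lemma 6** *For each $v^\circ\in\bar{\mathcal V}^*$ and $s\in(0,1]$, problem (14) has a feasible point of value $\frac72+2s^{2p}$ whose state $w=w(v^\circ,s)$, taken with multiplier $-X^*$, satisfies $\eta(w)=\omega(s)$ and*

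$$|w-v^\circ-\omega(s)\xi|\le C\sqrt{d/N}\,s,\qquad |w|\le\sqrt{4+(\omega(s)-1)^2}+C\sqrt{d/N}. \tag{18}$$

**Proof.** Let $z^\circ$ be a configuration for $v^\circ$. By Lemma 5 we may assume that its space contains $\mathbb R^6$ and that $z^\circ=\ell$ on the labelled vertices. Keep the vectors on $Q$ and on the roots. Put $s_l=s^{2^{d-l}}$, so that $s_{l-1}=s_l^2$, and define

$$z_{a_l}=(1-s_{l-1})e_l-e_{l+1}+s_le_{l+2}\qquad(1\le l\le d).$$

Its squared norm is $2-s_l^2+s_l^4\le2$. Add $\sqrt{s^2-s^4}\,e_*$ to $z_{a_d}$, so that $\|z_{a_d}\|^2=2$. Direct computation gives

$$\langle z_{a_l},e_{l+1}-e_{l-1}\rangle=-1,\qquad \langle z_{a_l},z_{a_{l-1}}\rangle=-1\ \ (l\ge2),\qquad \langle z_{a_1},z_{a_0}\rangle=-1+s^p .$$

Put $z_{a_l'}=\Pi z_{a_l}$. Then $\langle z_{a_d},z_{a_d'}\rangle=(1+s)^2-2=\omega(s)-1$. Give all vertices of $W$ the vector $z_{a_d}$, and move $z_{o_1}^\circ,z_{o_2}^\circ$ by the rotation in (c) that takes $z_{a_d}^\circ$ to $z_{a_d}$. Do the same on the primed side. Every vector has moved by at most $Cs$.

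Let $Z$ be the new Gram matrix. It violates only the constraints at $a_0a_1$ and $a_0'a_1'$, each by $s^p$. Obtain $X$ from $X^*$ by placing $s^p$ in these four positions, and take $t=3$. Then $S=X+3I-J_\Omega-Z_\Omega\ge0$, and the value is $\frac72+2s^{2p}$.

On $(W\cup W')^2$, the change in $Z$ is exactly that given by $\omega(s)\xi$. There are at most $CdN$ other entries, and each changes by at most $Cs$. So (16) gives the first bound.

The off-diagonal entries of $Z$ on $(W\cup W')^2$ equal $2$ within each set and $\omega(s)-1$ between the sets. They contribute at most $4+(\omega(s)-1)^2$ to $|w|^2$. The remaining entries of $Z$ are bounded and at most $CdN$ in number, so (16) gives the second bound. □

Conversely, a nearly optimal iterate can be far from the solution set only in roughly the direction $\xi$. Put

$$\varepsilon_k=5\big(\|\tilde X_\Omega^k-X^*\|+\bar g_k+\bar r_k/\sqrt\sigma\big).$$

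By (17), $\varepsilon_k\le C(\bar{\mathcal E}_k^{1/2}+\bar{\mathcal E}_k)$.

**Lemma 7** *If $\varepsilon_k\le1$, there is $v^\circ\in\bar{\mathcal V}^*$ such that*

$$|\bar v^k-v^\circ-\eta_k\xi|\le C\big(\sqrt{d/N}\,\varepsilon_k^{1/p}+\sqrt{\varepsilon_k}\big).$$

*Moreover, $|\eta_k|\le C\varepsilon_k^{1/p}$ and $\eta_k\le3+C\sqrt{\varepsilon_k}$.*

**Proof.** We work in the main part and drop the index $k$. Let $R=\tilde Z_\Omega-\tilde tI+\tilde S+J_\Omega$, which equals $\tilde X-\delta/\sigma$. By (17),

$$\|R-X^*\|+\langle X^*,\tilde Z\rangle+\langle X^*,\tilde S\rangle\le\varepsilon/5 .$$

Pairing $R$ with $X^*$ gives $\tilde t-3=\langle X^*,\tilde Z+\tilde S\rangle-\langle X^*,R-X^*\rangle$, so $|\tilde t-3|\le\varepsilon/5$. The entries of $\tilde S$ are nonnegative, and on $Q\times Q$ they are at most $4\langle X^*,\tilde S\rangle$. Hence $\tilde Z$ is the Gram matrix of an $\varepsilon$-configuration $z$.

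Let $v^\circ$ and $Z^\circ$ come from the configuration $z^\circ$ of Lemma 5. Put $\eta'=1+\langle z_{a_d},z_{a_d'}\rangle$, so that $|\eta'|\le C\varepsilon^{1/p}$ and $\eta'\le3+\varepsilon$. By Lemma 5 and fact (a), the entries of $\tilde Z-Z^\circ$ on $(W\cup W')^2$ are within $C\sqrt\varepsilon$ of those of $\eta'\xi$. The at most $CdN$ other entries are bounded by $C\varepsilon^{1/p}$.

Now (16), $\hat\lambda=-\tilde X$ and $\bar r\le C\varepsilon$ give the first estimate with $\eta'$ in place of $\eta_k$. Replacing $\eta'\xi$ by the orthogonal projection $\eta_k\xi$ can only decrease the left side. Finally, averaging the entries on $W\times W'$ gives $|\eta_k-\eta'|\le C\sqrt\varepsilon$. □

### 4.3 Slow convergence

Both theorems below concern problem (13) for $G_{d,N}$, under the conditions

$$\sigma\in[1/\kappa,\kappa],\qquad d\ge C_\kappa,\qquad N\ge C_\kappa d,\qquad \|v^0\|_{\mathcal H}\le\sqrt\sigma\,N/100. \tag{19}$$

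Here $C_\kappa$ is a sufficiently large integer that depends only on $\kappa$. The start $v^0=0$ is allowed, and the choice $N=C_\kappa d$ gives $\nu=\Theta(d)$. We take $C_\kappa$ so large that $\sigma N^2\ge60$, that $\nu\le3N$, and that $C\sqrt{d/N}\le1/100$ in (18). Further requirements appear in the proof of Theorem 3.

**Theorem 2** *Assume (19). Let each $v^{k+1}$ be an arbitrary point of the convex hull of $v^0,\dots,v^k,\hat v^0,\dots,\hat v^k$. Then*

$$\|Z^k-Z^*\|\ge\nu/50\qquad\text{for all }k\le(20/19)^{2^{d+1}}$$

*and for every optimal matrix $Z^*$ of (13). Every such matrix has $\|Z^*\|\le3\nu$.*

**Proof.** Take $s=19/20$, any $v^\circ\in\bar{\mathcal V}^*$, and $w=w(v^\circ,s)$. Then $\omega(s)=2.8025$, and (18) gives

$$|\bar v^0-w|\le0.01+\sqrt{4+1.8025^2}+0.01<2.713<0.97\,\omega(s). \tag{20}$$

By (6), a prediction increases the squared $\mathcal H$-distance to $w$ by at most $4s^{2p}$. A convex combination is no farther from $w$ than the farthest point used in it. So for $k\le s^{-2p}$,

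$$|\bar v^k-w|^2\le(0.97\,\omega(s))^2+\frac2{\sigma N^2}\le(0.98\,\omega(s))^2 .$$

Hence $\eta_k\ge0.02\,\omega(s)\ge1/20$, and $\|Z^k-Z^*\|\ge\sqrt2N\eta_k\ge\nu/50$. Finally, $\|Z^*\|\le\operatorname{tr}Z^*\le3\nu$. □

**Remark 2** Theorem 2 covers PCB-ADMM with adaptive steps $\alpha_k\in[0,1]$, averaging of iterates, and Halpern anchoring of the prediction map with or without restarts. For $N=C_\kappa d$, the number of iterations is $2^{2^{\Omega(\nu)}}$.

To obtain exact rates, we repeat this argument on smaller and smaller scales. The upper bound of Theorem 1 is what makes the repetition possible.

**Theorem 3** *Assume (19), and run PCB-ADMM with any $\alpha\in(0,1]$. Then*

$$\eta_k\ge k^{-\gamma}/2500\qquad\text{for all }k\ge1. \tag{21}$$

*As $k\to\infty$,*

(i). *$D_k$, $\|v^k-v^\infty\|_{\mathcal H}$ and $\|Z^k-Z^\infty\|$ are $\Theta(k^{-\gamma})$;*

(ii). *$\|v^{k+1}-v^k\|_{\mathcal H}=\Theta(k^{-1-\gamma})$;*

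(iii). *$\|X^k-X^*\|$ and $\|\lambda^k-\lambda^*\|$ are $\Theta(k^{-1/2-\gamma})$.*

*The constants in (i)–(iii) may depend on $d,N,\sigma,\alpha$ and $v^0$.*

**Proof.** Call a pair $(k,s)$ with $0<s\le19/20$ *trapped* if $|\bar v^k-w(v^\circ,s)|\le0.97\,\omega(s)$ for some $v^\circ\in\bar{\mathcal V}^*$. By (20), the pair $(0,19/20)$ is trapped.

*Step 1: a trapped iterate stays away from the solutions.* Let $(k,s)$ be trapped, with $w=w(v^\circ,s)$. Put

$$m=\Big\lfloor\frac{\sigma N^2s^{2-2p}}{30\alpha}\Big\rfloor\ \ge\ \frac{\sigma N^2s^{2-2p}}{60\alpha}\ \ge\ s^{2-2p}.$$

By (7) and $\omega(s)\ge2s$, for $k\le j\le k+m$ we have

$$|\bar v^j-w|^2\le(0.97\,\omega(s))^2+s^2/15\le(0.98\,\omega(s))^2 .$$

Therefore

$$\eta_j\ge0.02\,\omega(s)\ge s/25\qquad(k\le j\le k+m). \tag{22}$$

*Step 2: it is then trapped again.* Put $k'=k+m$. By (18), $|\bar v^k-v^\circ|\le1.97\,\omega(s)+s/100\le6s$. So (11) gives

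$$\bar{\mathcal E}_{k'}\le\frac{C\sigma N^2s^2}{\alpha m}\le Cs^{2p},\qquad\text{and hence}\qquad\varepsilon_{k'}\le Cs^p .$$

For large $C_\kappa$ we have $\varepsilon_{k'}\le1$. Lemma 7 then gives $\eta_{k'}\le3.1$ and a point $v^{\circ\circ}\in\bar{\mathcal V}^*$ with

$$|\bar v^{k'}-v^{\circ\circ}-\eta_{k'}\xi|\le C\big(\sqrt{d/N}+(19/20)^{p/2-1}\big)s\le\frac s{250}\le\frac{\eta_{k'}}{10}.$$

The size of $C_\kappa$ needed here does not depend on $k$, $s$ or $\alpha$.

Define $s'\in(0,19/20]$ by $\omega(s')=\min\{\eta_{k'},2.8025\}$. Then $0.9\,\eta_{k'}\le\omega(s')\le\eta_{k'}$, and (18) gives

$$|\bar v^{k'}-w(v^{\circ\circ},s')|\le\eta_{k'}/5+s'/100\le0.97\,\omega(s').$$

So $(k',s')$ is trapped. By (22), $s'\ge\omega(s')/3\ge s/100$.

*Step 3: proof of (21).* Steps 1 and 2 divide the iteration into consecutive stages. In the first stage, (22) implies (21). Suppose that $j$ lies in a later stage with parameter $s'$, and that the preceding stage has parameter $s$. Then $j\ge s^{2-2p}$, and so

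$$\eta_j\ge s'/25\ge s/2500\ge j^{-\gamma}/2500 .$$

*Step 4: proof of (i).* From here on, implied constants may depend on all the data. By Lemma 7, $\bar D_k=O(\bar{\mathcal E}_k^{1/(2p)})$.

The solution states of (15) are given by $X_E=\lambda_E=0$ and $U\le-J_E$. The predicted point satisfies $\tilde U^k+J_E\le\tilde X_E^k-(\delta_k)_E/\sigma$, and its Lagrangian gap is $\frac12\|\tilde X_E^k\|^2$. So the edge part is within $O(\mathcal E_k^{1/2})$ of its solution set.

Hence $D_k^{2p}=O(\mathcal E_k)$, and (11) gives $D_{2k}^{2p}=O(D_k^2/k)$. Since $1+2\gamma=2p\gamma$, the numbers $M_i=2^{i\gamma}D_{2^i}$ satisfy $M_{i+1}=O(M_i^{1/p})$, so they are bounded. As $D_k$ is nonincreasing, $D_k=O(k^{-\gamma})$. By (7), $\|v^k-v^\infty\|_{\mathcal H}\le2D_k$. The matching lower bounds follow from $\|Z^k-Z^\infty\|\ge\sqrt2N\eta_k$ and (21).

*Step 5: proof of (ii) and (iii).* By (i) and (11),

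$$r_k=O(k^{-1-\gamma}),\qquad\mathcal E_k=O(k^{-1-2\gamma}).$$

Together with (5) and $\tilde X^k=-\hat\lambda^k$, this gives the upper bounds. For every integer $M\ge2$, the monotonicity of $r_k$ gives

$$\|v^k-v^\infty\|_{\mathcal H}\le Mk\,r_k+\|v^{Mk}-v^\infty\|_{\mathcal H}.$$

By (i), for a large fixed $M$ the last term is eventually at most half of the left side. This proves the lower bound in (ii).

Lemma 7 and (21) show that $\varepsilon_k$ is eventually at least a positive multiple of $k^{-p\gamma}=k^{-1/2-\gamma}$. On the other hand, $\varepsilon_k\le5\|X^k-X^*\|+O(k^{-1-\gamma})$. This proves the lower bound for $X^k$. The one for $\lambda^k$ follows because $\lambda^*=-X^*$ and $\lambda^k+X^k=O(r_k)$. □

The experiments in [1] stop when the relative KKT residual [1, (48)] falls below a tolerance. Let $\mathrm{res}_k$ be this residual at $(X^k,y^k,Z^k,S^k)$, with $S^k$ included in the dual infeasibility. Up to bounded normalizing factors, it is the maximum of the violations of the two linear equations and of the four cone constraints, of $|\langle X,Z\rangle|$, and of $\|\min(X,S)\|$.

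**Corollary 1** *For every graph, PCB-ADMM reaches $\mathrm{res}_k\le\epsilon$ within $o(1/\epsilon)$ iterations as $\epsilon\to0$. Under (19), it needs at least $c\,\epsilon^{-(1-2^{-d})}$ iterations on $G_{d,N}$, where $c>0$ does not depend on $\epsilon$.*

**Proof.** By (3), the matrix $\tilde X^{k-1}$ is within $O(r_{k-1})$ of a nonnegative matrix orthogonal to $\tilde S^{k-1}$. It is also within $O(r_{k-1})$ of a positive semidefinite matrix orthogonal to $\tilde Z^{k-1}$. Both linear equations hold at the predicted point up to $O(r_{k-1})$. Since $\|v^k-\hat v^{k-1}\|_{\mathcal H}\le r_{k-1}$, we get $\mathrm{res}_k=O(r_{k-1})=o(k^{-1})$.

For the lower bound, fix a KKT point $(X^*,y^*,Z^*,S^*)$ and write

$$X^k-X^*=\mathcal A^*(y^k-y^*)+(Z^k-Z^*)+(S^k-S^*)+O(\mathrm{res}_k).$$

Take the inner product with $X^k-X^*$. The iterates are bounded, so the first term contributes $O(\mathrm{res}_k)$. The second contributes

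$$\langle X^k,Z^k\rangle-\langle X^k,Z^*\rangle-\langle X^*,Z^k\rangle\le O(\mathrm{res}_k),$$

and the third is bounded in the same way. Thus $\|X^k-X^*\|^2=O(\mathrm{res}_k)$. By Theorem 3(iii), $\mathrm{res}_k$ is at least a positive multiple of $k^{-1-2\gamma}$ for large $k$. By (21) it never vanishes, so such a bound holds for all $k\ge1$. Finally, $1/(1+2\gamma)=1-2^{-d}$. □

## 5 Conclusion.

The invertibility of $\mathcal A_2$ was introduced in [1] to handle the unit correction step. We have shown that it also yields a step length of $o(k^{-1})$ and a multiplier error of $o(k^{-1/2})$, for every fixed penalty and every $\alpha\in(0,1]$. Both exponents are optimal on least squares $\vartheta_+$ problems of unweighted graphs. On this class the distance to the solution set admits no positive exponent, and the dual matrix can need doubly exponentially many iterations from the zero start.

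Our lower bounds assume a fixed penalty and corrections by convex combination. They do not cover extrapolation or penalties that change during the run.

## References

[1] X.K. Chang, S.Y. Liu, P.J. Zhao, X. Li, Convergent prediction-correction-based ADMM for multi-block separable convex programming, J. Comput. Appl. Math. 335 (2018) 270–288. Numbering follows the preprint of December 16, 2017.

[2] C. Chen, B.S. He, Y.Y. Ye, X.M. Yuan, The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent, Math. Program. 155 (2016) 57–79.

[3] D.F. Sun, K.-C. Toh, L. Yang, A convergent 3-block semiproximal alternating direction method of multipliers for conic programming with 4-type constraints, SIAM J. Optim. 25 (2015) 882–915.

[4] X.D. Li, D.F. Sun, K.-C. Toh, A Schur complement based semi-proximal ADMM for convex quadratic conic programming and extensions, Math. Program. 155 (2016) 333–373.

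[5] B.S. He, X.M. Yuan, On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers, Numer. Math. 130 (2015) 567–577.

[6] D. Davis, W. Yin, Convergence rate analysis of several splitting schemes, in: Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016, 115–163.

[7] D. Davis, W. Yin, Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions, Math. Oper. Res. 42 (2017) 783–805.

[8] K. Chen, D.F. Sun, Y. Yuan, G. Zhang, X. Zhao, ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound, arXiv:2608.16610.

[9] G. Li, T.K. Pong, Global convergence of splitting methods for nonconvex composite optimization, SIAM J. Optim. 25 (2015) 2434–2460.

[10] D.R. Han, D.F. Sun, L.W. Zhang, Linear rate convergence of the alternating direction method of multipliers for convex composite programming, Math. Oper. Res. 43 (2018) 622–637.

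[11] S. Kang, X. Jiang, H. Yang, Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity, Math. Program. (2026), arXiv:2503.20142.

[12] S. Kang, H. Yang, Local second-order limit dynamics of the alternating direction method of multipliers for semidefinite programming, arXiv:2602.20103.

[13] S. Kang, H. Yang, Afterimage slow regions in first-order methods for linear conic programming, arXiv:2609.09449.

[14] J.F. Sturm, Error bounds for linear matrix inequalities, SIAM J. Optim. 10 (2000) 1228–1248.

[15] D. Drusvyatskiy, G. Li, H. Wolkowicz, A note on alternating projections for ill-posed semidefinite feasibility problems, Math. Program. 162 (2017) 537–548.

[16] H. Ochiai, Y. Sekiguchi, H. Waki, Analytic formulas for alternating projection sequences for the positive semidefinite cone and an application to convergence analysis, arXiv:2401.15276.

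[17] S. Tanigawa, Singularity degree of the positive semidefinite matrix completion problem, SIAM J. Optim. 27 (2017) 986–1009.

[18] D. Karger, R. Motwani, M. Sudan, Approximate graph coloring by semidefinite programming, J. ACM 45 (1998) 246–265.

[19] R. Bhatia, Matrix Analysis, Springer, 1997.
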